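\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\ds}{\displaystyle}
\newcommand{\Aad}{\mathfrak{A}_{ad}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}
\DeclareMathOperator{\dv}{div}

\title[Approximation of an OCP in Perforated Domains]
{Optimal $L^2$-Control in Coefficients:\\ A Short Proof of the Approximation
Theorem in Perforated Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an optimal control problem for a linear elliptic equation in which
the control is the matrix of coefficients, with skew-symmetric part dominated
by a given $A^\ast\in L^2$. A theorem of Horsin, Kogut and Wilk states that,
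for $A^\ast$ of the $\mathfrak F$-type, this problem is the variational limit
of problems in perforated domains with fictitious controls on the holes. We
give a short self-contained proof in which the fictitious control of the
realizing sequence is zero. The proof applies whenever the holes have vanishing
volume, uniform extension and trace bounds hold, and all admissible pairs
satisfy the energy equality. Given the first two conditions, the third is also
necessary. We show in addition that the $\mathfrak F$-type condition forces
$A^\ast$ to be essentially bounded, whereas our hypotheses allow some unbounded
matrices.
\end{abstract}

\maketitle

This note concerns the optimal control problem (OCP)
\begin{equation}\label{0.1}
\left\{
\begin{array}{c}
\ds\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}
 +\int_\Omega(\nabla y,A^{sym}\nabla y)\,dx\\[1ex]
\text{over all } A\in\Aad \text{ and } y\in H^1_0(\Omega)
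\text{ with } -\dv(A\nabla y)=f \text{ in }\Omega,
\end{array}
\right.
\end{equation}
where $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. The symmetric part of an
admissible control is bounded and uniformly elliptic. Its skew-symmetric part
is dominated, entry by entry, by a fixed square-integrable matrix $A^\ast$.

Zhikov \cite{Zh} showed that an equation with such coefficients may have
several weak solutions, not all of which are limits of solutions with bounded
coefficients. To reach optimal states of this non-variational kind, Horsin and
Kogut \cite{HK} proposed to remove the region where $A^\ast$ is large, and to
put a penalized Neumann control $v$ on the boundary $\Gamma_\e$ of the holes.
In the remaining domain $\Omega_\e$ one solves
\begin{equation}\label{0.2}
\left\{
\begin{array}{c}
\ds\text{Minimize } I_\e(A,v,y)=\|y-y_d\|^2_{L^2(\Omega_\e)}
 +\int_{\Omega_\e}(\nabla y,A^{sym}\nabla y)\,dx\\
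\ds+\,\e^{-\sigma}\|v\|^2_{H^{-1/2}(\Gamma_\e)}\\[1ex]
\text{over all } A\in\Aad^\e,\ v,\ y \text{ with }
-\dv(A\nabla y)=f_\e \text{ in }\Omega_\e,\\[1ex]
y=0\text{ on }\partial\Omega,\qquad
\partial y/\partial\nu_A=v\text{ on }\Gamma_\e,
\end{array}
\right.
\end{equation}
where $\sigma>0$ and $\chi_{\Omega_\e}f_\e\to f$ in $H^{-1}(\Omega)$. D'Apice,
De Maio, Kogut and Manzo \cite{DDKM} used the same device for a fixed
skew-symmetric part. The main theorem of Horsin, Kogut and Wilk
\cite[Theorem~3.5]{HKW} says that \eqref{0.1} is the variational limit of
\eqref{0.2} when $A^\ast$ is of the so-called $\mathfrak F$-type. The argument
given there builds the fictitious control from the conormal derivative of a
solution of the homogeneous equation. It then splits the state in two,
estimates the boundary terms, and corrects the energy balance with a second
homogeneous solution.

None of these constructions is needed. Our proof has two ingredients.
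\begin{itemize}
\item Along a convergent sequence of admissible triples, the cost without its
penalty tends to $\|y-y_d\|^2_{L^2(\Omega)}+\langle f,y\rangle$. This is seen
by testing the equation with its own solution.
\item The $\mathfrak F$-type condition implies the energy equality. Hence this
limit equals $I(A,y)$, and each control has only one state.
\end{itemize}
Both halves of variational convergence follow at once, with $v=0$ as the
realizing control. The link between the energy equality, uniqueness and
approximation comes from Zhikov's work \cite{Zh} (see also \cite{Sur}), and the
weak--strong limit passage that we use is classical. What we add is their
application to \eqref{0.2} and an analysis of the $\mathfrak F$-type condition.

Section~\ref{Sec3} contains the proof. The uniform extension property, which
\cite{HKW} quotes from the literature, is also proved there. In fact a matrix
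of the $\mathfrak F$-type turns out to be essentially bounded, so its holes are
eventually empty. For this reason we prove the theorem under weaker hypotheses,
(H1) and (H2) below, which allow genuine holes. We then deduce that minimizers
of \eqref{0.2} converge along subsequences to optimal pairs of \eqref{0.1},
provided both problems have the same class of matrix controls.

In Section~\ref{Sec4} we show that, under the extension and trace bounds (H1),
a pair violating the energy equality has no realizing sequence. We also give an
unbounded matrix to which our theorem applies. The optimality conditions of
\cite[Section~4]{HKW} are not considered here. All references to \cite{HKW} are
to its arXiv version of October 2015, and no result of that paper is used.

\section{Notation and Preliminaries}\label{Sec1}

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open
set with Lipschitz boundary. We write $(\cdot,\cdot)$ for the scalar product of
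$\mathbb R^N$, $|E|$ for Lebesgue measure, and $\|\cdot\|$ for the norm of
$L^2(\Omega)$. The space $H^1_0(\Omega)$ is normed by $\|\nabla y\|$, and
$\langle\cdot,\cdot\rangle$ is its pairing with $H^{-1}(\Omega)$. Matrices are
split as $A=A^{sym}+A^{skew}$. For skew-symmetric matrix fields, $B\preceq C$
means that $|b_{ij}|\le|c_{ij}|$ a.e.\ for all $i,j$.

For $A\in L^2(\Omega;\mathbb R^{N\times N})$, let $D(A)$ be the set of
$h\in H^1_0(\Omega)$ for which the functional
\[
C_0^\infty(\Omega)\ni\varphi\mapsto
\int_\Omega(\nabla\varphi,A^{skew}\nabla h)\,dx
\]
is bounded in the norm $\|\nabla\varphi\|$. Its continuous extension to
$H^1_0(\Omega)$ is denoted by $[h,\varphi]_A$. If $A^{skew}$ is bounded, then
$D(A)=H^1_0(\Omega)$.

We use two standard facts about the total variation $TV$ on $\Omega$; see
\cite[Chapter~3]{AFP}. Bounded sets of $BV(\Omega)$ are relatively compact in
$L^1(\Omega)$, where $TV$ is lower semicontinuous. Moreover, if $\bar u$ is the
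mean value of $u\in BV(\Omega)$, then
\begin{equation}\label{1.1}
\|u-\bar u\|_{L^1(\Omega)}\le C_\Omega\,TV(u).
\end{equation}

The parameter $\e$ runs through a sequence decreasing to $0$, and finitely many
of its values may always be discarded. The following notion is taken from
\cite{KL,HKW}. It refers to a convergence $\wto$ of elements of $\Xi_\e$, which
will be specified in Definition~\ref{Def w}.

\begin{definition}\label{Def var}
The problem $\inf_\Xi I$ is the \emph{variational limit} of the problems
$\inf_{\Xi_\e}I_\e$ if the following two conditions hold.
\begin{enumerate}
\item[(d)] Whenever $\e_k\to0$, $z_k\in\Xi_{\e_k}$ and $z_k\wto z$, one has
$z\in\Xi$ and $I(z)\le\liminf_k I_{\e_k}(z_k)$.
\item[(dd)] Each $z\in\Xi$ has a \emph{realizing sequence}, that is, elements
$z_\e\in\Xi_\e$ with $z_\e\wto z$ and $\limsup_{\e\to0}I_\e(z_\e)\le I(z)$.
\end{enumerate}
\end{definition}

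\section{Setting of the Optimal Control Problem}\label{Sec2}

Fix constants $0<\alpha\le\beta$ and $c>0$, a skew-symmetric matrix field
$A^\ast=[a^\ast_{ij}]$ with entries in $L^2(\Omega)$, and a convex set
$\mathcal Q\ni0$ of such fields which is compact in $L^2$. Let
$\widetilde{\mathfrak A}$ consist of all matrix fields $A$ with
\[
\alpha\,\mathrm{Id}\le A^{sym}\le\beta\,\mathrm{Id}\ \text{ a.e.},\qquad
TV(a^{sym}_{ij})\le c\ \text{ for all } i,j,\qquad A^{skew}\preceq A^\ast .
\]
The admissible controls form the set
\[
\Aad=\{A\in\widetilde{\mathfrak A}:\ A^{skew}\in\mathcal Q\}.
\]
This set contains $\alpha\,\mathrm{Id}$. It is compact in $L^2$: the symmetric
parts are bounded in $BV\cap L^\infty$, the skew-symmetric parts lie in
$\mathcal Q$, and all the constraints are closed.

The set $\Xi$ of admissible pairs consists of all
$(A,y)\in\Aad\times H^1_0(\Omega)$ such that
\begin{equation}\label{2.1}
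\int_\Omega(\nabla\varphi,A\nabla y)\,dx=\langle f,\varphi\rangle
\qquad\forall\,\varphi\in C_0^\infty(\Omega).
\end{equation}
It is nonempty, as the choice $A=\alpha\,\mathrm{Id}$ shows. Since $A^{sym}$ is
bounded, \eqref{2.1} implies $y\in D(A)$. Letting $\varphi\to y$ in
$H^1_0(\Omega)$, we obtain for all $(A,y)\in\Xi$
\begin{equation}\label{2.2}
a(y)+[y,y]_A=\langle f,y\rangle,\qquad\text{where }\
a(y):=\int_\Omega(\nabla y,A^{sym}\nabla y)\,dx .
\end{equation}
We say that $(A,y)$ satisfies the \emph{energy equality} if $[y,y]_A=0$.

\begin{lemma}\label{Lem uniq}
If every pair in $\Xi$ satisfies the energy equality, then each $A\in\Aad$ has
at most one state.
\end{lemma}

\begin{proof}
If $y_1$ and $y_2$ are states of $A$, then so is $m=(y_1+y_2)/2$. By the
parallelogram law and \eqref{2.2},
\[
\tfrac12a(y_1-y_2)=a(y_1)+a(y_2)-2a(m)=\langle f,y_1+y_2-2m\rangle=0.\qedhere
\]
\end{proof}

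\section{On Approximation of OCP \eqref{0.1} in Perforated Domains}\label{Sec3}

Let $Q_\e$ be the closure in $\Omega$ of the set
$\{\max_{i<j}|a^\ast_{ij}|\ge\e^{-1}\}$. Since $A^\ast$ is defined only almost
everywhere, we take the essential closure: $x\in Q_\e$ if every neighbourhood
of $x$ meets this set in positive measure (see also Remark~\ref{Rem ext}). Put
\[
\Omega_\e=\Omega\setminus Q_\e,\qquad
\Gamma_\e=\partial\Omega_\e\setminus\partial\Omega,\qquad
\chi_\e=\chi_{\Omega_\e},\qquad \rho_\e=\sqrt{|Q_\e|/\e}.
\]
The sets $\Omega_\e$ grow as $\e$ decreases, and $|a^\ast_{ij}|<\e^{-1}$ a.e.\
in $\Omega_\e$.

\begin{definition}[{\cite[Definition~3.1]{HKW}}]\label{Def F}
The matrix $A^\ast$ is of the \emph{$\mathfrak F$-type} if the following hold
along some sequence $\e\downarrow0$.
\begin{enumerate}
\item[(i)] Each $\Omega_\e$ is a connected Lipschitz open set,
$\partial\Omega\subset\partial\Omega_\e$, and
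$\operatorname{dist}(\Gamma_\e,\partial\Omega)>\delta$ for a fixed $\delta>0$.
\item[(ii)] $\mathcal H^{N-1}(\Gamma_\e)=o(\e)$.
\item[(iii)] For every $A\in L^2(\Omega;\mathbb R^{N\times N})$ with
$A^{skew}\preceq A^\ast$ and every $h\in D(A)$, there is a constant $c(A,h)$
such that, for all $\e$ and all $\varphi\in C_0^\infty(\mathbb R^N)$,
\[
\Big|\int_{Q_\e}(\nabla\varphi,A^{skew}\nabla h)\,dx\Big|
\le c(A,h)\,\rho_\e\,\|\nabla\varphi\|_{L^2(Q_\e)}.
\]
\end{enumerate}
\end{definition}

From now on we assume (i), and we fix $\sigma>0$ and functions
$f_\e\in L^2(\Omega)$ with $\chi_\e f_\e\to f$ strongly in $H^{-1}(\Omega)$. Let
$V_\e$ be the space of functions in $H^1(\Omega_\e)$ with zero trace on
$\partial\Omega$. We write $\|v\|_{\Gamma_\e}$ for the norm of
$H^{-1/2}(\Gamma_\e)$, and $\langle v,\varphi\rangle_{\Gamma_\e}$ for the action
of $v$ on the trace of $\varphi$. If $\Gamma_\e=\emptyset$, the only fictitious
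control is $v=0$.

The matrix controls in \eqref{0.2} may range over any class with
$\Aad\subset\Aad^\e\subset\widetilde{\mathfrak A}$. The class written in
\cite[Section~3]{HKW} is $\widetilde{\mathfrak A}$. The set $\Xi_\e$ consists of
the triples $(A,v,y)\in\Aad^\e\times H^{-1/2}(\Gamma_\e)\times V_\e$ such that
\begin{equation}\label{3.1}
\int_{\Omega_\e}(\nabla\varphi,A\nabla y)\,dx
=\int_{\Omega_\e}f_\e\varphi\,dx+\langle v,\varphi\rangle_{\Gamma_\e}
\qquad\forall\,\varphi\in V_\e .
\end{equation}
As $A$ is bounded on $\Omega_\e$, the Lax--Milgram lemma gives exactly one $y$
for each $A$ and $v$.

\begin{definition}\label{Def w}
For $(A_\e,v_\e,y_\e)\in\Xi_\e$ and $(A,y)\in\Aad\times H^1_0(\Omega)$, we write
$(A_\e,v_\e,y_\e)\wto(A,y)$ if $A_\e\to A$ in $L^2$,
$\|v_\e\|_{\Gamma_\e}\to0$, and
\begin{equation}\label{3.2}
\int_{\Omega_\e}(\nabla y_\e,\nabla\varphi)\,dx\to
\int_\Omega(\nabla y,\nabla\varphi)\,dx
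\qquad\forall\,\varphi\in C_0^\infty(\Omega).
\end{equation}
\end{definition}

\begin{remark}
The definition in \cite{HKW} also lists the convergence of $A_\e^{sym}$ in all
$L^p$, $p<\infty$, and weakly-$\ast$ in $L^\infty$. Both follow from the
$L^2$-convergence and the uniform bound. In place of
$\|v_\e\|_{\Gamma_\e}\to0$, it requires
$\|v_\e\|^2_{\Gamma_\e}\le C\,\mathcal H^{N-1}(\Gamma_\e)$, which is stronger in
view of (ii). Thus our condition (d) covers all the sequences considered there.
Our realizing sequences have $v_\e=0$, so they converge in either sense.
\end{remark}

The proof of the main theorem uses only the following two hypotheses.
\begin{enumerate}
\item[(H1)] $|Q_\e|\to0$, and there is a constant $K$ independent of $\e$ with
two properties. Each $y\in V_\e$ has an extension $P_\e y\in H^1_0(\Omega)$ with
\[
\|\nabla P_\e y\|\le K\|\nabla y\|_{L^2(\Omega_\e)},
\]
and
$|\langle v,\varphi\rangle_{\Gamma_\e}|\le K\|v\|_{\Gamma_\e}\|\nabla\varphi\|$
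for all $v\in H^{-1/2}(\Gamma_\e)$ and $\varphi\in H^1_0(\Omega)$.
\item[(H2)] Every pair in $\Xi$ satisfies the energy equality.
\end{enumerate}
The trace bound in (H1) only normalizes the norms on $\Gamma_\e$. It is
automatic if $H^{1/2}(\Gamma_\e)$ carries the quotient norm induced by
$H^1_0(\Omega)$.

\begin{proposition}\label{Prop F}
If $A^\ast$ is of the $\mathfrak F$-type, then {\rm(H1)} and {\rm(H2)} hold.
Moreover, $A^\ast\in L^\infty$ and $Q_\e=\emptyset$ for all small $\e$.
\end{proposition}

\begin{proof}
Step~1: $\rho_\e\to0$. The divergence theorem gives
$TV(\chi_\e)\le\mathcal H^{N-1}(\Gamma_\e)$. Hence, by \eqref{1.1} and (ii),
\[
2\,|\Omega_\e|\,|Q_\e|/|\Omega|\le C_\Omega\,\mathcal H^{N-1}(\Gamma_\e)=o(\e).
\]
The open sets $\Omega_\e$ are nonempty and growing, so $|Q_\e|=o(\e)$.

Step~2: the energy equality. Let $(A,y)\in\Xi$, and let
$\varphi_n\in C_0^\infty(\Omega)$ tend to $y$ in $H^1_0(\Omega)$. For fixed
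$\e$, the matrix $A^{skew}$ is bounded on $\Omega_\e$, so
\[
\int_{\Omega_\e}(\nabla\varphi_n,A^{skew}\nabla y)\,dx\to
\int_{\Omega_\e}(\nabla y,A^{skew}\nabla y)\,dx=0.
\]
Estimating the integral over $Q_\e$ by (iii), we find
$|[y,y]_A|\le c(A,y)\rho_\e\|\nabla y\|$. Now let $\e\to0$.

Step~3: the holes disappear. Fix $i<j$, and put $S=\{|a^\ast_{ij}|\ge1\}$ and
\[
\{\varphi,h\}=\partial_i\varphi\,\partial_jh-\partial_j\varphi\,\partial_ih .
\]
For measurable $b$ with $|b|\le1$, the matrix
$B=b\chi_S(e_i\otimes e_j-e_j\otimes e_i)$ satisfies $B\preceq A^\ast$ and
$D(B)=H^1_0(\Omega)$. By (iii) and homogeneity in $b$, for all
$b\in L^\infty(\Omega)$ and $h\in H^1_0(\Omega)$ we have
\[
\Big|\int_{Q_\e\cap S}b\,\{\varphi,h\}\,dx\Big|
\le c(b,h)\,\rho_\e\|\nabla\varphi\|
\qquad\forall\,\e,\ \forall\,\varphi\in C_0^\infty(\Omega).
\]
For fixed $\e$ and $\varphi$, the integral is a bounded bilinear form in
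$(b,h)$. The Banach--Steinhaus theorem, applied first in $h$ and then in $b$,
allows us to take $c(b,h)=C\|b\|_{L^\infty}\|\nabla h\|$. With
$b=\operatorname{sign}\{\varphi,h\}$ this gives
\begin{equation}\label{3.3}
\int_{Q_\e\cap S}|\{\varphi,h\}|\,dx\le C\rho_\e\|\nabla\varphi\|\,\|\nabla h\|
\qquad\forall\,\e,\ \forall\,\varphi,h\in C_0^\infty(\Omega).
\end{equation}

Choose smooth functions $\varphi_0,h_0$, supported in the unit ball, with unit
Dirichlet integrals and with $\kappa:=\int|\{\varphi_0,h_0\}|\,dx>0$. Suppose
that $|Q_\e\cap S|>0$, and let $x_0\in\Omega$ be a density point of this set.
Insert in \eqref{3.3} the functions
\[
r^{1-N/2}\varphi_0\big((x-x_0)/r\big),\qquad r^{1-N/2}h_0\big((x-x_0)/r\big),
\]
which again have unit Dirichlet integrals. As $r\to0$ we obtain
$\kappa\le C\rho_\e$. By Step~1 this fails for small $\e$, and therefore
$|Q_\e\cap S|=0$ for small $\e$.

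For $\e\le1$, almost every point of $\{|a^\ast_{ij}|\ge\e^{-1}\}$ belongs to
$Q_\e\cap S$. So for small $\e$ these level sets are null for all $i<j$. Thus
$A^\ast\in L^\infty$ and $Q_\e=\emptyset$, and (H1) holds with $P_\e$ the
identity.
\end{proof}

\begin{remark}\label{Rem ext}
Step~3 is needed only for the extension and trace bounds in (H1). These bounds
are taken as known in \cite{HKW}, and a reader who grants them may skip that
step. Nothing else in the proof of Theorem~\ref{Th main} depends on the absence
of holes. In particular, once these bounds are granted, the proof also applies
when $Q_\e$ is defined as an ordinary closure, using an arbitrary pointwise
representative of $A^\ast$.
\end{remark}

All the limit passages that we need are contained in one lemma.

\begin{lemma}\label{Lem lim}
Assume {\rm(H1)}. Along a sequence $\e\to0$, let $(A_\e,v_\e,y_\e)\in\Xi_\e$ be
such that $A_\e\to A\in\Aad$ in $L^2$ and $\|v_\e\|_{\Gamma_\e}\to0$. Then these
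triples have a $w$-convergent subsequence. If they $w$-converge to $(A,y)$,
then $(A,y)\in\Xi$ and
\begin{equation}\label{3.4}
I_\e(A_\e,v_\e,y_\e)-\e^{-\sigma}\|v_\e\|^2_{\Gamma_\e}\ \to\ I(A,y)+[y,y]_A .
\end{equation}
\end{lemma}

\begin{proof}
Put $u_\e=P_\e y_\e$ and $g_\e=\chi_\e\nabla u_\e$. The right-hand side of
\eqref{3.1} defines a functional $F_\e$ on $H^1_0(\Omega)$, and $F_\e\to f$ in
$H^{-1}(\Omega)$ by the trace bound. The state equation gives
\begin{equation}\label{3.5}
\int_\Omega(A_\e^t\nabla\varphi,g_\e)\,dx=\langle F_\e,\varphi\rangle
\qquad\forall\,\varphi\in H^1_0(\Omega).
\end{equation}
For $\varphi=u_\e$ the skew-symmetric part drops out, so
\begin{equation}\label{3.6}
\int_\Omega(g_\e,A_\e^{sym}g_\e)\,dx=\langle F_\e,u_\e\rangle .
\end{equation}
Hence $\alpha\|g_\e\|^2\le K\|F_\e\|_{H^{-1}(\Omega)}\|g_\e\|$, and $u_\e$ is
bounded in $H^1_0(\Omega)$. If $u_\e\rightharpoonup y$ along a subsequence, then
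$g_\e\rightharpoonup\nabla y$ in $L^2$ because $|Q_\e|\to0$. This yields
\eqref{3.2} and proves the first assertion.

Now let the triples $w$-converge to $(A,y)$. Since \eqref{3.2} determines $y$,
the whole sequence satisfies $u_\e\rightharpoonup y$ in $H^1_0(\Omega)$ and
$g_\e\rightharpoonup\nabla y$ in $L^2$. For $\varphi\in C_0^\infty(\Omega)$ we
have $A_\e^t\nabla\varphi\to A^t\nabla\varphi$ strongly in $L^2$. So \eqref{3.5}
passes to the limit \eqref{2.1}, and $(A,y)\in\Xi$. Finally, by \eqref{3.6} and
Rellich's theorem, the left-hand side of \eqref{3.4} equals
\[
\|\chi_\e(u_\e-y_d)\|^2+\langle F_\e,u_\e\rangle\ \to\
\|y-y_d\|^2+\langle f,y\rangle .
\]
By \eqref{2.2}, this limit is $I(A,y)+[y,y]_A$.
\end{proof}

We come to the main theorem. Its $\mathfrak F$-type case is
\cite[Theorem~3.5]{HKW}.

\begin{theorem}\label{Th main}
Let $A^\ast$ be of the $\mathfrak F$-type or, more generally, let {\rm(i)},
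{\rm(H1)} and {\rm(H2)} hold. Let $y_d\in L^2(\Omega)$, $f\in H^{-1}(\Omega)$,
and let $f_\e\in L^2(\Omega)$ satisfy $\chi_\e f_\e\to f$ in $H^{-1}(\Omega)$.
Then OCP \eqref{0.1} is the variational limit of the problems \eqref{0.2} as
$\e\to0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{Prop F}, it is enough to argue under (H1) and (H2).

Step~1: condition (d). By Lemma~\ref{Lem lim}, the limit $(A,y)$ of a
$w$-convergent sequence belongs to $\Xi$. In \eqref{3.4} the penalty is
nonnegative, and $[y,y]_A=0$ by (H2). Therefore $I(A,y)\le\liminf I_\e$ along
this sequence.

Step~2: condition (dd). Given $(A,y)\in\Xi$, let $y_\e$ solve \eqref{3.1} with
the same matrix $A$ and with $v=0$. By Lemma~\ref{Lem lim}, every subsequence
of $(A,0,y_\e)$ has a further subsequence that $w$-converges to a pair
$(A,\tilde y)\in\Xi$. By Lemma~\ref{Lem uniq}, $\tilde y=y$. Hence
$(A,0,y_\e)\wto(A,y)$, and \eqref{3.4} gives $I_\e(A,0,y_\e)\to I(A,y)$.
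\end{proof}

The attainability of optimal pairs (compare \cite[Theorem~3.6]{HKW}) follows
directly. We state it for almost minimizers, which always exist and include the
exact ones.

\begin{theorem}\label{Th min}
Under the assumptions of Theorem~\ref{Th main}, let $\Aad^\e=\Aad$, and let
$z_\e=(A_\e^0,v_\e^0,y_\e^0)\in\Xi_\e$ satisfy
$I_\e(z_\e)\le\inf_{\Xi_\e}I_\e+o(1)$. Then every subsequence of $z_\e$ has a
further subsequence that $w$-converges to an optimal pair of \eqref{0.1}.
Moreover,
\[
\lim_{\e\to0}\inf_{\Xi_\e}I_\e=\lim_{\e\to0}I_\e(z_\e)=\min_\Xi I .
\]
\end{theorem}

\begin{proof}
Let $m=\inf_\Xi I<\infty$. By (dd), $\limsup I_\e(z_\e)\le m$, so
$\|v_\e^0\|^2_{\Gamma_\e}=O(\e^\sigma)$. By the compactness of $\Aad$ and
Lemma~\ref{Lem lim}, every subsequence has a further subsequence with
$z_\e\wto(A^0,y^0)\in\Xi$. Along the latter, (d) gives
\[
m\le I(A^0,y^0)\le\liminf I_\e(z_\e)\le\limsup I_\e(z_\e)\le m .
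\]
All the assertions follow.
\end{proof}

For $A^\ast$ of the $\mathfrak F$-type we have $v_\e^0=0$ for small $\e$, so
this convergence also holds in the sense of \cite{HKW}.

\begin{remark}
Theorem~\ref{Th min} makes explicit two restrictions that are absent from the
statement of \cite[Theorem~3.6]{HKW}. Neither can be dropped.

First, subsequences are needed. If $f=f_\e=0$ and $A^\ast$ is bounded, then
every triple $(A,0,0)$ is optimal for small $\e$, and the minimizers may
alternate between two controls.

Second, the constraint $A^{skew}\in\mathcal Q$ has to be kept in \eqref{0.2}.
To see this, take $\alpha=\beta=1$, $\mathcal Q=\{0\}$,
$A^\ast=x_1(e_1\otimes e_2-e_2\otimes e_1)$ and $f_\e=f\in L^2(\Omega)$ with
$f\ne0$. Let $y_0$ and $y_1$ solve \eqref{2.1} for $A=\mathrm{Id}$ and
$A=\mathrm{Id}+A^\ast$, respectively. They are different, since
$\dv(A^\ast\nabla y_0)=\partial_2y_0\ne0$. From
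$\|\nabla y_1\|^2=\langle f,y_1\rangle=\int_\Omega(\nabla y_0,\nabla y_1)\,dx$
we get $\|\nabla y_1\|\le\|\nabla y_0\|$. With $y_d=y_1$ and
$\Aad^\e=\widetilde{\mathfrak A}$, it follows that for small $\e$
\[
\inf_{\Xi_\e}I_\e\le\|\nabla y_1\|^2<\|y_0-y_1\|^2+\|\nabla y_0\|^2=\min_\Xi I .
\]
\end{remark}

\section{The Role of the Energy Equality and an Unbounded Example}\label{Sec4}

The scheme \eqref{0.2} was designed to reach pairs with $[y,y]_A\ne0$. By
Proposition~\ref{Prop F}, there are no such pairs when $A^\ast$ is of the
$\mathfrak F$-type. The next result shows that, as long as (H1) is retained, no
weakening of condition (iii) can provide them with realizing sequences.

\begin{theorem}\label{Th nec}
Assume {\rm(i)} and {\rm(H1)}, and let $(A_\e,v_\e,y_\e)\wto(A,y)$. Then
$[y,y]_A\ge0$, with equality if and only if $\chi_\e\nabla y_\e\to\nabla y$
strongly in $L^2$. If the sequence is realizing, then $[y,y]_A=0$.
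Consequently, \eqref{0.1} is the variational limit of \eqref{0.2} if and only if
{\rm(H2)} holds.
\end{theorem}

\begin{proof}
We keep the notation of Lemma~\ref{Lem lim}. The matrices $A_\e^{sym}$ are
uniformly bounded and converge in measure, so
$A_\e^{sym}\nabla y\to A^{sym}\nabla y$ in $L^2$. Expanding the square and using
\eqref{3.6} and \eqref{2.2}, we obtain
\[
\int_\Omega\big(g_\e-\nabla y,A_\e^{sym}(g_\e-\nabla y)\big)\,dx\ \to\
\langle f,y\rangle-a(y)=[y,y]_A .
\]
Since $\alpha\,\mathrm{Id}\le A_\e^{sym}\le\beta\,\mathrm{Id}$, the first
assertion follows. For a realizing sequence, \eqref{3.4} gives
$I(A,y)+[y,y]_A\le I(A,y)$, and so $[y,y]_A=0$. Thus (dd) implies (H2). The
converse is Theorem~\ref{Th main}.
\end{proof}

In particular, the gradients of the states in Theorem~\ref{Th min} converge
strongly along the $w$-convergent subsequences. We finish by checking that
(H1) and (H2) are strictly weaker than the $\mathfrak F$-type condition.

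\begin{proposition}
Let $N\ge3$, let $\Omega$ be the unit ball, and let $A^\ast=|x|^{-\gamma}M$.
Here $0<\gamma<(N-2)/2$, and $M$ is a constant skew-symmetric matrix with
$\max|m_{ij}|=1$. Give $H^{1/2}(\Gamma_\e)$ the quotient norm induced by
$H^1_0(\Omega)$. Then {\rm(i)}, {\rm(H1)} and {\rm(H2)} hold for every
$\mathcal Q$ as in Section~\ref{Sec2} and every $f\in H^{-1}(\Omega)$, although
$A^\ast$ is not of the $\mathfrak F$-type.
\end{proposition}

\begin{proof}
The last claim follows from Proposition~\ref{Prop F}. Write $B_r$ for the open
ball of radius $r$ about the origin. The hole $Q_\e$ is the closure of
$B_{\e^{1/\gamma}}$, so (i) holds for small $\e$ and $|Q_\e|\to0$. Let $E$ be a
bounded extension operator from $H^1(B_2\setminus\overline{B_1})$ to $H^1(B_2)$,
and let $\bar u$ be the mean of $u$ over the annulus. By the Poincar\'e
inequality, the Dirichlet integral of the extension $\bar u+E(u-\bar u)$ is at
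most a constant times that of $u$. This estimate is invariant under dilations,
which proves (H1).

For (H2) we use the usual truncation and cut-off argument. Let $(A,y)\in\Xi$ and
$y_k=\max\{-k,\min\{y,k\}\}$. Take smooth functions $0\le\zeta_r\le1$ that
vanish in $B_r$, equal $1$ outside $B_{2r}$, and satisfy
$|\nabla\zeta_r|\le2/r$. Then
\[
\|\nabla\zeta_r\|^2+\|A^t\nabla\zeta_r\|^2\le Cr^{N-2-2\gamma}\to0
\qquad\text{as } r\to0,
\]
and in particular $\zeta_ry_k\to y_k$ in $H^1_0(\Omega)$. Since $A$ is bounded
away from the origin, \eqref{2.1} extends by density to $\varphi=\zeta_ry_k$:
\[
\int_{\{|y|<k\}}\zeta_r(\nabla y,A^{sym}\nabla y)\,dx
+\int_\Omega y_k\,(A^t\nabla\zeta_r,\nabla y)\,dx=\langle f,\zeta_ry_k\rangle .
\]
Letting $r\to0$ and then $k\to\infty$, we get $a(y)=\langle f,y\rangle$.
\end{proof}

With $\mathcal Q=\{tA^\ast:|t|\le1\}$, this example has unbounded admissible
controls and nonempty holes, and Theorems~\ref{Th main} and~\ref{Th min} apply
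to it.

\end{document}
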